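# Mixing Gradient and Newton Directions in Proximal Dogleg Methods: The Exact Deterministic Rate and a Faster Randomized Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal dogleg methods minimize a quadratic function plus a regularizer by inverting the Hessian once and then mixing gradient and Newton directions. We ask how much this mixing can gain. We count products with the Hessian and with its stored, possibly shifted, inverse, and we allow any computation with the regularizer. For strongly convex objectives we determine the optimal deterministic rate for every set of shifts and every curvature range of the regularizer. For quadratic regularizers we determine the minimax error exactly. Each product earns a contraction factor that depends only on its shift, so no deterministic mixing rule improves on the better pure direction.

A random rule can. For smooth, strongly convex regularizers whose curvature range makes the two directions equally good, choosing between them by a fair coin gives a strictly smaller linear rate than every deterministic method. When the two terms have the same curvature range and a large condition number $\kappa$, the effective condition number falls from $\kappa/2$ to $2\kappa/5$, and no method gets below $\kappa/4$. For the $\ell_0$ and $\ell_{1/2}$ penalties, inverses and randomization together cannot beat the Chebyshev rate in the worst case.

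## 1 Introduction

We consider the composite problem
$$\min_{x\in\mathbb R^n}Q(x):=s(x)+r(x),\qquad s(x)=\tfrac12\langle x,Mx\rangle-\langle c,x\rangle,\tag{1}$$
where $\ell I\preceq M\preceq LI$, $0<\ell<L$ and $\kappa=L/\ell$. It covers regularized least squares, the scaled proximal operator and the subproblems of Newton-type methods. Usually $r$ has a cheap proximal map, and the work lies in the products with $M$ or with a stored inverse.

The proximal dogleg opportunistic majorization (PDOM) algorithm of Zhou and Dai [2] stores $M^{-1}$ and searches between the gradient and Newton directions. Zhao, Wang, Ding and Peng [1] added extrapolation, obtaining PDOME, and a later variant [3] stores a shifted inverse. The Newton direction is included to speed up convergence. However, the analyses rest on the Kurdyka–Łojasiewicz property and do not quantify its contribution. This leads to our question: *can a method that uses both directions converge faster than the best method that uses only one?*

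**Table 1.** Earlier results and the results of this paper.

| Method | Regularizer | Products | Optimality |
|---|---|---|---|
| Chebyshev, conjugate gradient [4] | multiple of $\lVert x\rVert^2$ | $M$ | optimal for products with $M$ |
| Extended, rational Krylov [9–12] | multiple of $\lVert x\rVert^2$ | $M$, inverses | bounds within the Krylov space |
| Peaceman–Rachford [13] | convex | one tuned inverse | rate tight for the method |
| PDOM, PDOME [1, 2] | nonconvex | $M$, $M^{-1}$ | not studied |
| **Algorithm 1** | quadratic | any shifts | exact deterministic minimax error |
| **Iteration (12)** | curvature in $[a,b]$ | any one shift | optimal deterministic rate |
| **Algorithm 2** | quadratic, balanced range | $M$, $M^{-1}$ | beats all deterministic methods |

When only products with $M$ are allowed, the complexity of linear systems is well understood. Nemirovski [4] treated deterministic methods. Lower bounds for randomized methods were proved by Simchowitz [5], by Dereziński, Epperly and Meyer [7] using a technique of Chewi et al. [6], and by Shamir [8].

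The closest work with both $M$ and $M^{-1}$ concerns extended Krylov spaces [9, 10], which Al Daas and Gould [12] applied to trust-region subproblems. There the Hessian of $r$ is a multiple of the identity, and the analysis reduces to rational approximation with fixed poles [11]. This reduction fails when the two Hessians do not commute. Multipreconditioned conjugate gradients [14] combine several preconditioners, but we know of no minimax theory for such combinations.

Randomization is known to help for finite sums [15] and for the backward error of general linear systems [16]. It also improves the constants of fixed-step methods in smooth convex optimization [17]. The gain proved here concerns the linear rate on a single strongly convex quadratic with exact oracles, and it holds against all deterministic methods.

The contributions are as follows.

- **The deterministic answer.** Each shift $\iota$ has an explicit factor $q(\iota)$, given in (2). For quadratic regularizers, the minimax error after products with shifts $\iota_1,\dots,\iota_N$ is an explicit constant times $\prod_kq(\iota_k)$, and choosing the shifts adaptively does not help (Theorems 3.1 and 3.4). The optimal rate is the same for general regularizers, including nonsmooth weakly convex ones (Theorem 3.3).
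- **A faster randomized method.** When the two directions have the same factor and the regularizer's curvature range is a nontrivial bounded interval of positive numbers, a coin toss between them achieves a strictly smaller factor (Theorem 3.2). This extends from quadratic regularizers to those with a Lipschitz Hessian (Corollary 3.1).
- **Limits for all methods.** Randomization does not improve either pure direction, and random mixing can at most halve the number of products (Theorem 3.5). For $\ell_p$ penalties with $0\le p<1$, no method beats the rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ (Corollary 4.1).

Section 2 sets up the model. Section 3 develops the algorithms and proves the upper and lower bounds. Section 4 treats two examples, and Section 5 concludes.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm and $\operatorname{prox}_{\eta r}(y)=\arg\min_x\{r(x)+\|x-y\|^2/(2\eta)\}$. We fix $-\ell<a\le b\le\infty$ with $a$ finite.

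**Definition 2.1** (Instances). A proper closed function $r$ has *curvature in $[a,b]$* if $r-\frac a2\|\cdot\|^2$ is convex and, when $b<\infty$, $\frac b2\|\cdot\|^2-r$ is convex. An *instance* is a problem (1) with such an $r$, normalized by $0\in\partial r(0)$ and $\|c\|\le1$. It is *quadratic* if $r(x)=\frac12\langle x,Rx\rangle$ for a symmetric $R$ with eigenvalues in $[a,b]$. An eigenvalue $\infty$ constrains the corresponding component of $x$ to vanish.

Every instance has a unique minimizer $x^\star$, and $\|x^\star\|\le\|c\|/(\ell+a)$. Regularizers with a kink, such as the $\ell_1$ norm, have $b=\infty$.

**Definition 2.2** (Queries). Put $K_\iota=(M+\iota I)/(L+\iota)$ for $-\ell<\iota<\infty$, and $K_\infty=I$. A *query* with shift $\iota$ and vector $f$ returns $z=K_\iota^{-1}f$ and $Mz$. A *method* knows $\ell,L,a,b,c,r$ and may compute anything from them, but it learns about $M$ only through queries. After $N$ queries it outputs a point $\hat x$.

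A query with $\iota=\infty$ is one product with $M$. A query with finite $\iota$ is one product with a stored inverse, since then $Mz=(L+\iota)f-\iota z$.

**Definition 2.3** (Contraction factors). For $t\in(-\ell,\infty]$ let $\delta(t)=(\ell+t)/(L+t)$, with $\delta(\infty)=1$, and let $\vartheta(t)=\frac12\log\delta(t)$. Both functions are increasing. Define
$$\chi(\iota)=\frac{\delta(\max\{b,\iota\})}{\delta(\min\{a,\iota\})},\qquad q(\iota)=\frac{\sqrt{\chi(\iota)}-1}{\sqrt{\chi(\iota)}+1},\qquad \mathcal E=\frac12\Big(\frac1{\ell+a}-\frac1{L+a}\Big).\tag{2}$$
Thus $q(\iota)$ is the hyperbolic tangent of half the diameter of $\{\vartheta(a),\vartheta(b),\vartheta(\iota)\}$. Its minimum, denoted by $q_*$, is attained at every $\iota\in[a,b]$.

### 2.1 The Dogleg Method from the Query Viewpoint

At an extrapolated point $y$, PDOME with gradient step $1/L$ forms
$$d(\mu)=-\Big(\frac{2-\mu}{L}I+(\mu-1)M^{-1}\Big)\nabla s(y),\qquad \mu\in[1,2].$$
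It then takes a proximal step governed by $\eta_\mu=-\|d(\mu)\|^2/\langle\nabla s(y),d(\mu)\rangle$, which lies in $[1/L,1/\ell]$. Gradients and values of $s$ cost one query with shift $\infty$, and Newton directions cost one query with shift $0$. So PDOME, with any line search or extrapolation rule, is a method in our sense.

For $a\ge0$, the two directions correspond to
$$\chi(\infty)=\frac{L+a}{\ell+a},\qquad \chi(0)=\frac{1/\ell+1/b}{1/L+1/b}.$$
We call $[a,b]$ *balanced* if $0<a<b$ and $ab=\ell L$. In that case $\delta(a)\delta(b)=1/\kappa$ and $q(0)=q(\infty)$. The basic example is $[a,b]=[\ell,L]$.

Our algorithms use the proximal gradient maps at the two ends of the range of $\eta_\mu$:
$$\mathrm{PG}_L(u)=\operatorname{prox}_{r/L}\big(u-\nabla s(u)/L\big),\qquad \mathrm{PG}_\ell(v)=\operatorname{prox}_{r/\ell}\big(v-\nabla s(v)/\ell\big).$$

### 2.2 An Orthogonal Lifting

Let $B=(LI-M)/(L-\ell)$. Then $0\preceq B\preceq I$ and $K_\iota=I-B+\delta(\iota)B$. For a quadratic instance, put $D=\delta(R)$ and $K_R=I-B+DB$, with the convention $1/\infty=0$. Since $I-D=(L-\ell)(LI+R)^{-1}$, direct substitution gives
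$$K_Rx^\star=(LI+R)^{-1}c,\qquad \mathrm{PG}_L(u)-u=K_R(x^\star-u),\qquad \mathrm{PG}_\ell(v)-v=D^{-1}K_R(x^\star-v).\tag{3}$$

Let $S=(B-B^2)^{1/2}$. Define maps $\Phi,\Psi:\mathbb R^n\to\mathbb R^{2n}$ and a matrix $W_\iota$ by
$$\Phi x=(D^{1/2}Bx,\ Sx),\qquad \Psi x=(D^{-1/2}(I-B)x,\ -Sx),\qquad W_\iota=\delta(\iota)D^{-1}\oplus I.$$
The ranges of $\Phi$ and $\Psi$ are orthogonal, because $\Phi^T\Psi=B(I-B)-S^2=0$. Moreover,
$$\Phi x+\Psi x=(D^{-1/2}K_Rx,\,0),\qquad W_\iota\Phi x+\Psi x=(D^{-1/2}K_\iota x,\,0).\tag{4}$$

The lifting is a form of Halmos's dilation [18], which O'Connor and Vandenberghe [19] used to compare splitting methods. We measure the error of a pair $(u,v)$ by
$$\xi(u,v)=\Phi(x^\star-u)+\Psi(x^\star-v),$$
following the hypercircle method of Prager and Synge [20].

**Lemma 2.1.** *For a quadratic instance, let $\hat x=\frac12(\mathrm{PG}_L(u)+\mathrm{PG}_\ell(v))$. If $\|\xi(u,v)\|\le t\|\xi(0,0)\|$, then $\|\hat x-x^\star\|\le t\,\mathcal E\|c\|$.*

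*Proof.* By (3),
$$2(\hat x-x^\star)=(I-D)B(u-x^\star)+(I-D^{-1})(I-B)(v-x^\star).$$
This is $D^{-1/2}-D^{1/2}$ applied to the first block of $\Phi(u-x^\star)-\Psi(v-x^\star)$. By orthogonality, that vector has norm $\|\xi(u,v)\|$. Finally,
$$\|D^{-1/2}-D^{1/2}\|\le\frac{L-\ell}{\sqrt{(\ell+a)(L+a)}},\qquad \|\xi(0,0)\|=\|D^{-1/2}(LI+R)^{-1}c\|\le\frac{\|c\|}{\sqrt{(\ell+a)(L+a)}}.\qquad\square$$

## 3 Main Results

We first give one iteration that can use any shift. We then analyze it with deterministic and with random shifts, and finally prove the lower bounds.

### 3.1 Algorithm Development

The iteration keeps two points and combines a short proximal step at one with a long proximal step at the other.

> **Algorithm 1** (Two-point proximal iteration).
> Start from $u=v=0$. In each of $N$ iterations, choose $(\iota,\tau,\beta,\theta)$, put $\alpha=(1+\beta)/2$, and do the following.
> 1. Set $y=(1-\alpha)u+\alpha v$.
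> 2. Set $f=(1-\alpha)(\mathrm{PG}_L(u)-u)+\alpha e^{2\tau}(\mathrm{PG}_\ell(v)-v)$.
> 3. Query $z=K_\iota^{-1}f$.
> 4. Set $u\leftarrow(1-\theta)u+\theta\big(y+\delta(\iota)e^{-2\tau}z\big)$ and $v\leftarrow(1-\theta)v+\theta(y+z)$.
>
> Output $\hat x=\frac12(\mathrm{PG}_L(u)+\mathrm{PG}_\ell(v))$.

The vectors $Mu$ and $Mv$ are updated by the same linear combinations. Hence an iteration costs one query, two Euclidean proximal maps and $O(n)$ further operations.

For a balanced interval, put
$$\phi_a=-\vartheta(a),\qquad\phi_b=-\vartheta(b),\qquad\Theta=\phi_a+\phi_b=\tfrac12\log\kappa.$$
Then $0<\phi_b<\phi_a$ and $q(0)=q(\infty)=\tanh(\phi_a/2)$. For a parameter $\gamma>\phi_a/2$, define
$$m=\tanh\gamma,\qquad \nu=\frac{\sqrt{\sinh\phi_a\,\sinh\phi_b\,\sinh(2\gamma-\phi_a)\,\sinh(2\gamma-\phi_b)}}{\sinh\Theta},\tag{5}$$
$$\beta_0=\frac{\nu(1+m^2)}{m(m+2\nu)},\qquad \rho=\frac{\sqrt{m^4+\nu^2(1-m^2)^2}}{m+\nu(1-m^2)}.\tag{6}$$

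> **Algorithm 2** (Coin-toss dogleg).
> Run Algorithm 1 with $\theta=1-\rho^2$. In each iteration toss an independent fair coin.
> - On heads, take the gradient step $(\iota,\tau,\beta)=(\infty,\,-\gamma,\,\beta_0)$.
> - On tails, take the Newton step $(\iota,\tau,\beta)=(0,\,\gamma-\Theta,\,-\beta_0)$.

**Lemma 3.1.** *On a quadratic instance, let $\xi$ and $\xi^+$ be the errors before and after one iteration. There are $\varphi\in\operatorname{ran}\Phi$ and $\psi\in\operatorname{ran}\Psi$ such that $p=\varphi+\psi$ and $w=\varphi-\psi$ satisfy*
$$\xi^+=\xi-\theta p,\qquad \xi-p=Y(w-\beta\xi),\qquad Y=\tanh\big(\tau I-\vartheta(R)\big)\oplus\tanh\big(\tau-\vartheta(\iota)\big)I.\tag{7}$$

*Proof.* Let $\lambda=\delta(\iota)e^{-2\tau}$, $\varphi=\Phi(y-u+\lambda z)$ and $\psi=\Psi(y-v+z)$. Step 4 gives the first identity. Step 1 gives
$$\varphi-\alpha\xi=\lambda\Phi z-\alpha(\Phi+\Psi)(x^\star-v),\qquad \psi-(1-\alpha)\xi=\Psi z-(1-\alpha)(\Phi+\Psi)(x^\star-u).$$
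Multiply the first vector by $Z=W_\iota/\lambda$ and add the second. By (3) and (4), the sum is $(D^{-1/2}(K_\iota z-f),0)=0$. With $\Delta=\varphi-\alpha\xi$, we therefore have
$$\xi-p=(Z-I)\Delta,\qquad w-\beta\xi=(Z+I)\Delta.$$
Since $(Z-I)(Z+I)^{-1}=Y$, the claim follows. $\square$

We will combine this lemma with the identity
$$\|\xi-\theta p\|^2=(1-\theta)\|\xi\|^2+\theta\big(\|\xi-p\|^2-(1-\theta)\|p\|^2\big).\tag{8}$$

### 3.2 Convergence Rate Analysis

**Theorem 3.1** (Deterministic upper bound). *Run Algorithm 1 on a quadratic instance with arbitrary shifts $\iota_1,\dots,\iota_N$. For a shift $\iota$, take $\beta=0$, $\theta=1-q(\iota)^2$ and $\tau=\frac12\big(\vartheta(\min\{a,\iota\})+\vartheta(\max\{b,\iota\})\big)$. Then*
$$\|\hat x-x^\star\|\le\mathcal E\|c\|\prod_{k=1}^Nq(\iota_k).$$

*Proof.* The choice of $\tau$ gives $\|Y\|\le q(\iota)$, and orthogonality gives $\|w\|=\|p\|$. So (7) yields $\|\xi-p\|\le q(\iota)\|p\|$, and (8) yields $\|\xi^+\|\le q(\iota)\|\xi\|$. Apply Lemma 2.1. $\square$

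A gradient step is slowest when the new information lies where $r$ has curvature $a$. A Newton step is slowest when it lies where $r$ has curvature $b$. The next proof shows that the symmetry of $M$ prevents both from happening at the same pair $(u,v)$.

**Theorem 3.2** (A coin improves the rate). *Let $[a,b]$ be balanced. On every quadratic instance, Algorithm 2 satisfies*
$$\big(\mathbb E\|\hat x-x^\star\|^2\big)^{1/2}\le\mathcal E\|c\|\,\rho^N.$$
*Moreover, $\rho<q(0)=q(\infty)$ whenever $\gamma-\phi_a/2$ is positive and small enough.*

*Proof.* Condition on the current pair. The case $\xi=0$ is trivial by (7), so by scaling assume $\|\xi\|=1$. Let $(p_1,w_1,Y_1)$ and $(p_2,w_2,Y_2)$ be the objects of Lemma 3.1 for heads and for tails. Put
$$\omega_1=w_1-\beta_0\xi,\qquad\omega_2=w_2+\beta_0\xi,$$
so that $Y_i\omega_i=\xi-p_i$.

*Step 1: three identities.* Both outcomes use the same two orthogonal ranges. Hence
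$$\langle p_i,p_j\rangle=\langle w_i,w_j\rangle\quad(i,j\in\{1,2\}),\qquad\langle p_1,w_2\rangle=\langle w_1,p_2\rangle.$$
Define
$$A_1=\tfrac12\langle\xi,p_1+p_2\rangle,\qquad A_2=\tfrac12\langle\xi,w_1-w_2\rangle,\qquad A_3=\tfrac12(\|p_1\|^2+\|p_2\|^2).$$
Expanding the inner products gives
$$\begin{aligned}
\tfrac12\textstyle\sum_i\langle\omega_i,(m^2I-Y_i^2)\omega_i\rangle&=m^2(A_3-2\beta_0A_2+\beta_0^2)-(1-2A_1+A_3),\\
\langle\omega_1,(I-Y_1Y_2)\omega_2\rangle&=2\beta_0A_2-\beta_0^2+2A_1-1,\\
\langle\omega_1,(Y_1-Y_2)\omega_2\rangle&=-2A_2+2\beta_0(1-A_1).
\end{aligned}\tag{9}$$

*Step 2: a matrix inequality.* Let $G=2m(I-Y_1Y_2)+(1+m^2)(Y_1-Y_2)$. We claim that
$$\tfrac12\textstyle\sum_i\langle\omega_i,(m^2I-Y_i^2)\omega_i\rangle\ge\nu\langle\omega_1,G\omega_2\rangle.\tag{10}$$
The matrices $Y_1$ and $Y_2$ are diagonal in a common orthonormal basis. By the arithmetic–geometric mean inequality, it suffices to check for each diagonal entry that
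$$|Y_i|\le m,\qquad (m^2-Y_1^2)(m^2-Y_2^2)\ge\nu^2G^2.$$

On the second block, $Y_1=-m$, $Y_2=m$ and $G=0$, so both conditions hold.

On the first block, $Y_i=\tanh t_i$, where $t_1=t-\gamma$, $t_2=t+\gamma-\Theta$ and $t\in[\phi_b,\phi_a]$. Since $2\gamma>\phi_a$, we have $|t_i|<\gamma$. Put $C=\cosh^2\gamma\,\cosh t_1\cosh t_2$. The addition formulas give
$$G=\frac{\sinh\Theta}{C},\qquad (m^2-Y_1^2)(m^2-Y_2^2)=\frac{\sinh t\,\sinh(2\gamma-t)\,\sinh(\Theta-t)\,\sinh(2\gamma-\Theta+t)}{C^2}.$$
The last numerator is log-concave in $t$. It equals $\nu^2\sinh^2\Theta$ at both $t=\phi_a$ and $t=\phi_b$, so it is at least this large in between. This proves (10).

*Step 3: contraction.* Substitute (9) into (10) and move all terms to the left. The coefficient of $A_2$ is $2\nu(1+m^2)-2\beta_0m(m+2\nu)$, which vanishes by (6). What remains is
$$(1-m^2)A_3\le\Gamma\,(2A_1-1),\qquad \Gamma=1-2\nu m+\nu\beta_0(1+m^2)=\frac{(m+\nu(1-m^2))^2}{m(m+2\nu)}.\tag{11}$$
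By (6), $(1-m^2)/\Gamma=1-\rho^2=\theta$. Hence $\theta A_3\le2A_1-1$, and
$$\mathbb E\|\xi^+\|^2=1-2\theta A_1+\theta^2A_3\le1-\theta=\rho^2.$$
Iterating and applying Lemma 2.1 proves the error bound.

*Step 4: strict improvement.* Let $\gamma=\phi_a/2+\epsilon$ and $q=q(\infty)$. Then $m=q+O(\epsilon)$. Since $0<\phi_b<\phi_a$, formula (5) gives $\nu\sim C'\sqrt\epsilon$ with $C'>0$. Therefore
$$\rho=q-(1-q^2)C'\sqrt\epsilon+o(\sqrt\epsilon),$$
which is smaller than $q$ for small $\epsilon>0$. $\square$

**Remark 3.1.** The improvement persists for all intervals close enough to a balanced one. Enlarge the interval slightly to make it balanced, and use the continuity of (2), (5) and (6).

We now remove the assumption that $r$ is quadratic. For a fixed shift, we apply Peaceman–Rachford splitting to the lifted problem. The contraction argument is the one used in [13] and in the Eyre–Milton scheme [21].

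**Theorem 3.3** (General regularizers). *For each shift $\iota$, there is a deterministic method using only that shift such that, on every instance,*
$$\|\hat x-x^\star\|\le C\|c\|\,q(\iota)^N.$$
*The constant $C$ depends only on $\ell,L,a,b,\iota$.*

*Proof.* Put
$$\bar\delta=\sqrt{\delta(\min\{a,\iota\})\,\delta(\max\{b,\iota\})},\qquad \bar L=\frac{\bar\delta L+\ell}{1+\bar\delta},\qquad y_t=\frac{\bar\delta-\delta(t)}{\bar\delta+\delta(t)}.$$
Then $|y_t|\le q(\iota)$ for $t\in\{a,b,\iota\}$. The matrix $X=(\delta(\iota)B-I+B)K_\iota^{-1}$ is a symmetric contraction, and a product with $X$ costs one query. Define the Lipschitz maps
$$x(\zeta)=\operatorname{prox}_{r/\bar L}\Big(\frac{c}{\bar L}+\frac{(L-\ell)\zeta}{(1+\bar\delta)\bar L}\Big),\qquad \Pi(\zeta)=\frac{2\bar\delta\,x(\zeta)-(1-\bar\delta)\zeta}{1+\bar\delta}.$$
Starting from $w^0=\zeta^0=0$, iterate
$$w^{k+1}=\Pi(\zeta^k)-y_\iota Xw^k,\qquad \zeta^{k+1}=y_\iota w^k+Xw^{k+1},\tag{12}$$
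and output $x(\zeta^N)$. Only one new product with $X$ is needed per iteration.

We first show that $\Pi$ is $q(\iota)$-Lipschitz. Write $x(\zeta)=x_-+x_+$ with $\zeta=\bar\delta x_--x_+$. Then $\Pi(\zeta)=\bar\delta x_-+x_+$. With $g=\ell x_-+Lx_+$, the proximal optimality condition reads $c-g\in\partial r(x(\zeta))$.

Let $\Delta$ denote differences between two inputs. The curvature bounds give
$$\langle\Delta g+a\Delta x,\ \Delta g+b\Delta x\rangle\le0,$$
where the second factor is replaced by $\Delta x$ if $b=\infty$. The factor belonging to $t\in\{a,b\}$ is a positive multiple of $\Delta x_++\delta(t)\Delta x_-$, and hence of $\Delta\Pi-y_t\Delta\zeta$. Thus
$$\big\|\Delta\Pi-\tfrac12(y_a+y_b)\Delta\zeta\big\|\le\tfrac12|y_a-y_b|\,\|\Delta\zeta\|,$$
which implies $\|\Delta\Pi\|\le q(\iota)\|\Delta\zeta\|$.

Next put $w^\star=\frac{\bar\delta+\delta(\iota)}{2\delta(\iota)}K_\iota x^\star$ and $\zeta^\star=(y_\iota I+X)w^\star$. Direct calculation gives
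$$\zeta^\star=\bar\delta Bx^\star-(I-B)x^\star,\qquad (I+y_\iota X)w^\star=\bar\delta Bx^\star+(I-B)x^\star.$$
Since $c-Mx^\star\in\partial r(x^\star)$, we have $x(\zeta^\star)=x^\star$. So $(w^\star,\zeta^\star)$ is a fixed point of (12).

Let $|w|^2=\|w\|^2-\|Xw\|^2\ge0$. Expanding (12) and using the symmetry of $X$ gives
$$\|\zeta^{k+1}-\zeta^\star\|^2+|w^{k+1}-w^\star|^2=\|\Pi(\zeta^k)-\Pi(\zeta^\star)\|^2+y_\iota^2|w^k-w^\star|^2.$$
The quantity on the left therefore contracts by the factor $q(\iota)^2$ at each step. Its initial value is at most a constant times $\|x^\star\|^2$, which proves the theorem. $\square$

**Corollary 3.1.** *Let $[a,b]$ be balanced, let $\rho<\rho'<1$, and let $H\ge0$. There is a randomized method with shifts $0$ and $\infty$ such that*
$$\big(\mathbb E\|\hat x-x^\star\|^2\big)^{1/2}\le C\rho'^N$$
*on every instance for which $\nabla^2r$ is $H$-Lipschitz. The constant $C$ does not depend on $n$ or $N$.*

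*Proof.* Fix an integer $j$. At a point $x$ with known gradient $g=\nabla Q(x)$, run $j$ iterations of Algorithm 2 on the model
$$\tfrac12\langle z,(M+\nabla^2r(x))z\rangle+\langle g,z\rangle.$$
Let $\hat z$ be the output and $z^\star$ the model minimizer. Compute $\nabla Q(x+\hat z)$ with one more query, and keep whichever of $x$ and $x+\hat z$ has the smaller gradient. Taylor's formula gives
$$\|\nabla Q(x+\hat z)\|\le(L+b)\|\hat z-z^\star\|+\tfrac H2\|\hat z\|^2.$$

Each outcome of the coins has probability $2^{-j}$. So Theorem 3.2 implies $\|\hat z\|\le C_j\|g\|$ for every outcome, with $C_j$ independent of $n$. A bounded number of steps of (12) achieves $\frac H2C_j^2\|g\|\le\rho^j$, and this inequality is preserved afterwards.

From then on, each round of $j+1$ queries multiplies the root mean square gradient by at most $((L+b)\mathcal E+1)\rho^j$. This is at most $\rho'^{\,j+1}$ for large $j$. Strong convexity converts the gradient bound into the stated bound. $\square$

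### 3.3 Lower Bounds

We replace the tridiagonal matrix of the classical lower bound [4] by a chain of planes. Each plane can be tuned to a different shift.

Let $\mathcal H=E_a\oplus E_b\oplus E_0$ be an orthogonal sum, with $\mathbb R^n=E_a\oplus E_b$. Let $R$ equal $a$ on $E_a$ and $b$ on $E_b$. Put $D=\delta(R)$ and $W_\iota=\delta(\iota)D^{-1}\oplus I$ as before. Call a vector *pure* if it lies in one of the three summands. A subscript $E$ denotes projection onto $\mathbb R^n$.

A *link* consists of two orthonormal pure vectors $o^+,o^-$ and a number $\varrho\in[0,1)$. We write $g=(o^++o^-)/\sqrt2$ and $h=(o^+-o^-)/\sqrt2$. The link is *matched* to $\iota$ if the eigenvalues of $W_\iota$ on $o^+$ and $o^-$ have ratio $(1+\varrho)^2/(1-\varrho)^2$. In that case
$$W_\iota(g-\varrho h)\ \text{ is parallel to }\ g+\varrho h.\tag{13}$$

On the three summands, $W_\iota$ equals $\delta(\iota)/\delta(t)$ with $t=a,b,\iota$ respectively. This gives two kinds of links.

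- Using the summands with the largest and smallest eigenvalue, we obtain a link matched to $\iota$ with $\varrho=q(\iota)$.
- A link with $o^+\in E_a$, $o^-\in E_b$ and $\varrho=q_*$ is matched to every shift.

A *chain* consists of a unit vector $h_0\in E_a$, links numbered $1,\dots,\bar N$, and a unit vector $g_{\bar N+1}\in E_a$, all mutually orthogonal. Let $\mathcal C$ be its span, and let $\mathcal C_j$ be the span of $h_0$ and the first $j$ links. Set $\varrho_0=\varrho_{\bar N+1}=0$, $g_0=h_{\bar N+1}=0$ and $\lambda_k=(1-\varrho_k^2)^{-1/2}$. For $1\le k\le\bar N+1$, define
$$\begin{aligned}
\varphi_k&=\lambda_{k-1}(h_{k-1}-\varrho_{k-1}g_{k-1})+\lambda_k(g_k-\varrho_kh_k),\\
\psi_k&=\lambda_{k-1}(h_{k-1}+\varrho_{k-1}g_{k-1})-\lambda_k(g_k+\varrho_kh_k).
\end{aligned}$$
Each of the two families is linearly independent, and $\langle\varphi_j,\psi_k\rangle=0$ for all $j,k$. Hence the subspace $V=\operatorname{span}\{\varphi_k\}\oplus\mathcal C^\perp$ has orthogonal complement $V^\perp=\operatorname{span}\{\psi_k\}$.

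Let $B$ be the compression to $\mathbb R^n$ of the orthogonal projector onto $(D^{-1/2}\oplus I)V$. The *chain instance* has $M=LI-(L-\ell)B$, $c=h_0$ and the matrix $R$ above. It is a quadratic instance, since $0\preceq B\preceq I$.

**Lemma 3.2.** *The chain instance has the following properties.*

*(i) $\langle x^\star,g_{\bar N+1}\rangle=\mathcal E\varrho_1\cdots\varrho_{\bar N}$.*

*(ii) Let $J\subseteq\mathcal C^\perp$ be spanned by pure vectors, and suppose link $j+1$ is matched to $\iota$. Then the answer to a query with shift $\iota$ and $f\in\mathcal C_j\oplus J$ lies in $\mathcal C_{j+1}\oplus J$. It is determined by the query, $J$, $h_0$ and the first $j+1$ links.*

*Proof.* Suppose $\varphi\in V$ and $\psi\in V^\perp$ have opposite components in $E_0$, and let $x=D^{-1/2}\varphi_E+D^{1/2}\psi_E$. Then
$$(x,0)=(D^{-1/2}\oplus I)\varphi+(D^{1/2}\oplus I)\psi$$
is the decomposition of $(x,0)$ along $(D^{-1/2}\oplus I)V$ and its orthogonal complement. Consequently
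$$Bx=D^{-1/2}\varphi_E,\qquad K_Rx=D^{1/2}(\varphi+\psi)_E,\qquad K_\iota x=D^{1/2}(W_\iota\varphi+\psi)_E.\tag{14}$$

(i) We have $\frac12(\varphi_k+\psi_k)=\lambda_{k-1}h_{k-1}-\varrho_k\lambda_kh_k$. Telescoping gives
$$h_0=\frac12\sum_{k=1}^{\bar N+1}\varrho_1\cdots\varrho_{k-1}(\varphi_k+\psi_k).$$
By (3) and (14), $x^\star$ corresponds to this decomposition divided by $\sqrt{(\ell+a)(L+a)}$. Only the last term involves $g_{\bar N+1}$, and it contributes
$$\frac{\delta(a)^{-1/2}-\delta(a)^{1/2}}{2\sqrt{(\ell+a)(L+a)}}\,\varrho_1\cdots\varrho_{\bar N}=\mathcal E\varrho_1\cdots\varrho_{\bar N}.$$

(ii) The map $(\varphi,\psi)\mapsto W_\iota\varphi+\psi$ is injective on $V\times V^\perp$. Indeed, the inner product of the image with $\varphi$ is $\langle\varphi,W_\iota\varphi\rangle$. By (13), the map sends
$$\big(\operatorname{span}\{\varphi_1,\dots,\varphi_{j+1}\}\oplus J\big)\times\operatorname{span}\{\psi_1,\dots,\psi_{j+1}\}$$
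into $\mathcal C_j\oplus J\oplus\operatorname{span}\{g_{j+1}+\varrho_{j+1}h_{j+1}\}$. Both spaces have dimension $2j+2+\dim J$, so this restriction is bijective.

A subspace spanned by pure vectors is invariant under $D^{\pm1/2}\oplus I$ and under projection onto $\mathbb R^n$. Hence $W_\iota\varphi+\psi=(D^{-1/2}f,0)$ has a solution in the displayed product. By (14), this solution determines $z$ and $Mz$, and both lie in $\mathcal C_{j+1}\oplus J$. $\square$

**Theorem 3.4** (Deterministic lower bound). *For every deterministic method with $N$ queries and every $n\ge4N+4$, there is a quadratic instance on which*
$$\|\hat x-x^\star\|\ge\mathcal E\prod_{k=1}^Nq(\iota_k),$$
*where $\iota_1,\dots,\iota_N$ are the shifts that the method uses on that instance.*

*Proof.* Take $\dim E_a,\dim E_b\ge2N+2$ and $\dim E_0=N$. Fix $R$ and $c=h_0$, and start with $J=\{0\}$.

Suppose the $k$th query is $(\iota_k,f)$. Enlarge $J$ by the parts of the $E_a$- and $E_b$-components of $f$ that are orthogonal to $\mathcal C_{k-1}\oplus J$. Then $f\in\mathcal C_{k-1}\oplus J$. Choose link $k$ orthogonal to this space and matched to $\iota_k$, with $\varrho_k=q(\iota_k)$. Answer as in Lemma 3.2(ii). The answer is correct for every completion of the chain orthogonal to $J$.

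Each query uses at most two new dimensions in each of $E_a$ and $E_b$, and at most one in $E_0$. So after $N$ queries there is a unit vector $g\in E_a$ orthogonal to $\mathcal C_N\oplus J$. The completions $g_{N+1}=g$ and $g_{N+1}=-g$ produce the same output. By Lemma 3.2(i), their minimizers have components $\pm\mathcal E\prod_kq(\iota_k)$ along $g$. One of them gives the bound. $\square$

**Remark 3.2.** Suppose the shifts are restricted to a set $\mathcal I$. By Theorems 3.1 and 3.4, the deterministic minimax error over quadratic instances is exactly
$$\mathcal E\,\Big(\inf_{\iota\in\mathcal I}q(\iota)\Big)^N.$$
By Theorem 3.3, the optimal rate over all instances is the same. For the dogleg set $\mathcal I=\{0,\infty\}$, it is $\min\{q(0),q(\infty)\}$. Thus on a balanced interval, Algorithm 2 beats every deterministic method by an exponential factor in $N$. Also, a single inversion with any shift in $[a,b]$ is as good as any number of inversions.

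A randomized method must be met by a chain fixed in advance. We hide that chain by random rotations, in the spirit of [6–8].

**Theorem 3.5** (Randomized lower bounds). *Consider a randomized method with $N$ queries whose shifts lie in $\mathcal I$. Let $\bar q=q_*$, or, if $\mathcal I$ is finite, let $\bar q=\prod_{\iota\in\mathcal I}q(\iota)$. For either choice and every $\epsilon>0$, there is a quadratic instance on which*
$$\big(\mathbb E\|\hat x-x^\star\|^2\big)^{1/2}\ge(1-\epsilon)\,\mathcal E\,\bar q^{\,N}.$$
*The dimension, the vector $c$ and the diagonal matrix $R$ can be chosen independently of the method.*

*Proof.* For $\bar q=q_*$, take a chain of $N$ links, each matched to every shift. For the other choice, take $N$ consecutive groups of links, each containing one link matched to each $\iota\in\mathcal I$, with $\varrho=q(\iota)$. In both cases let $\mathcal H=\mathcal C$. Use the pure vectors of the chain that lie in $E_a$ or $E_b$, in order, as coordinates.

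Lemma 3.2 gives an instance $(M_0,R_0)$ on some $\mathbb R^T$ and integers $1=T_0\le T_1\le\dots\le T_N<T$ with the following properties:

- the linear term is the first coordinate vector;
- a query supported on the first $T_k$ coordinates has its answer supported on the first $T_{k+1}$;
- the last coordinate of the minimizer is $\mathcal E\bar q^{\,N}$.

Fix a large $n_0$ and a unit vector $o\in\mathbb R^{n_0}$. Let $U=U_1\oplus\dots\oplus U_T$, where $U_1=I$ and the other $U_j$ are independent Haar orthogonal matrices of order $n_0$. Set
$$M=U(M_0\otimes I)U^T,\qquad R=R_0\otimes I,\qquad c=(o,0,\dots,0).$$
The last block of $x^\star$ is then $\mathcal E\bar q^{\,N}U_To$. It suffices to bound the error averaged over $U$, so we fix the random bits of the method.

We reveal extra information while maintaining a subspace $F\subseteq\mathbb R^{n_0}$, initially $\{0\}$. After $k$ queries, the revealed data are $F$ and the restriction of each $U_j$ to
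$$G_j=F+\mathbb Ro\quad(j\le T_k),\qquad G_j=F\quad(j>T_k).$$
Each revelation below is a product of some $U_j$ or $U_j^T$ with an already known vector. So, given the revealed data, $U_2,\dots,U_T$ remain independent and uniform subject to the revealed restrictions.

Let the next query be $f=(f_1,\dots,f_T)$. For $j=1,\dots,T$ in turn, do the following.

1. Let $f_j'$ be the component of $f_j$ orthogonal to $U_jG_j$.
2. Reveal $U_j^Tf_j'$ and add it to $F$.
3. Reveal every $U_i$ on the enlarged $G_i$.

Afterwards, $U^Tf\in\mathbb R^T\otimes F+\mathbb R^{T_k}\otimes o$. Now reveal $U_jo$ for $j\le T_{k+1}$. In the rotated coordinates, the answer lies in $\mathbb R^T\otimes F+\mathbb R^{T_{k+1}}\otimes o$, where $U$ is known. So the answer is determined by the revealed data.

Let $P_F$ be the projector onto $F$. A vector added for $j\le T_k$ is orthogonal to $F$ and to $o$, so it does not change $P_Fo$. A nonzero vector added for $j>T_k$ has a uniformly random direction in $F^\perp$. It increases $\|P_Fo\|^2$ by at most $1/(n_0-NT)$ in expectation. At most $NT$ vectors are added in total, so
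$$\mathbb E\|P_Fo\|^2\le\frac{NT}{n_0-NT}.$$

Since $T_N<T$, the vector $U_T(o-P_Fo)$ has mean zero given all revealed data. The output and $U_TP_Fo$ are determined by those data. Therefore
$$\mathbb E\|\hat x-x^\star\|^2\ge\mathcal E^2\bar q^{\,2N}\Big(1-\frac{NT}{n_0-NT}\Big).$$
Taking $n_0$ large completes the proof. $\square$

**Remark 3.3.** With one shift, Theorem 3.5 matches Theorem 3.1. So Algorithm 2 also beats every randomized method that uses only one of the two directions. With both directions, $q(0)q(\infty)\ge\min\{q(0),q(\infty)\}^2$, so randomization can at most halve the number of queries. If $b=\infty$, then $q(\infty)=q_*$, and neither inverses nor randomization improve the optimal rate.

## 4 Examples

The numbers below are evaluations of the formulas above. No numerical experiments are reported.

### 4.1 Smooth Strongly Convex Regularizers

Fix $t>0$, take the balanced interval $[a,b]=[t\ell,L/t]$, and let $\kappa\to\infty$. Then $\chi(\infty)\sim\kappa/(1+t)$ and $e^{2\phi_b}\to1+t$.

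Put $\sigma=t/(1+t)^2$ and choose $2\gamma=\phi_a+\frac12\log(1+\sigma)$. Formula (5) gives $2\nu\to\sigma$, and (11) gives
$$1-\rho^2\sim4e^{-2\gamma}(1+2\nu)\sim4\sqrt{\frac{1+\sigma}{\chi(\infty)}}.$$
Write a rate as $\exp(-2/\sqrt{\kappa_{\rm eff}})$. Then about $\frac12\sqrt{\kappa_{\rm eff}}\log(1/\epsilon)$ queries give accuracy $\epsilon$. Table 2 lists the results.

**Table 2.** Effective condition numbers as $\kappa\to\infty$, with shifts $0$ and $\infty$. The last column uses $2\gamma=\phi_a+0.15$.

| | $\kappa_{\rm eff}$ | $t=1$ | Rate at $t=1$, $\kappa=100$ |
|---|---|---|---|
| Best deterministic method | $\kappa/(1+t)$ | $\kappa/2$ | $0.753$ |
| Algorithm 2 | $\kappa/\big(1+t+\frac t{1+t}\big)$ | $2\kappa/5$ | $0.735$ |
| Lower bound $q_*$ for all methods | $\kappa/(1+t)^2$ | $\kappa/4$ | $0.669$ |

The last two rows agree to first order as $t\to0$.

### 4.2 Nonconvex Sparse Recovery

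The experiments in [1] use the $\ell_0$ and $\ell_{1/2}$ penalties. Near a point with large nonzero entries, these penalties behave like a regularizer with curvature in $[0,\infty]$. For $0\le p<1$, with $0^0=0$, consider
$$\min_x\ s(x-\bar x)+\lambda\sum_j|x_j|^p,\tag{15}$$
where the method is given $\bar x$, $c$ and $\lambda$.

**Corollary 4.1.** *Fix $p\in[0,1)$, $N$ and $\epsilon>0$. For every randomized method with $N$ queries and arbitrary shifts, there is a problem (15) with $\|c\|=1$ such that:*

*(i) every global minimizer has the same support as $\bar x$ and lies within $1/\ell+\epsilon$ of $\bar x$;*

*(ii) the root mean square distance from $\hat x$ to the set of global minimizers is at least*
$$\frac{1-\epsilon}2\Big(\frac1\ell-\frac1L\Big)\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^N.$$

*Proof.* Use the instances of Theorem 3.5 with $[a,b]=[0,\infty]$, $\bar q=q_*$ and tolerance $\epsilon/2$. Their solution $z^\star$ minimizes $s$ over the vectors supported on a fixed set $\Omega$, and $\|z^\star\|\le1/\ell$. Choose $\lambda>(4\kappa+1)(4/\ell)^{1-p}$ and $\bar x=A\mathbf 1_\Omega$. Take $A\ge8/\ell$ so large that $\lambda\sqrt nA^{p-1}\le1$.

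Let $\bar x+z$ be a global minimizer of (15). Compare it with $\bar x$, using $|A+t|^p\ge A^p-A^{p-1}|t|$. This gives $\frac\ell2\|z\|^2\le2\|z\|$, so $\|z\|\le4/\ell$.

On this ball, $\|\nabla s\|\le4\kappa+1$. Setting a nonzero $z_j$ with $j\notin\Omega$ to zero would raise $s$ by at most $(4\kappa+1)|z_j|$. It would lower the penalty by at least $\lambda(4/\ell)^{p-1}|z_j|$, which is larger. Hence $z$ is supported on $\Omega$.

On $\Omega$, the entries of $\bar x+z$ are at least $A/2$. Stationarity in these coordinates gives
$$\|z-z^\star\|\le\frac{\lambda p\sqrt n\,(A/2)^{p-1}}{\ell}.$$
This tends to zero as $A\to\infty$, uniformly in $M$. For large $A$, both claims follow from Theorem 3.5 applied to the output $\hat x-\bar x$. $\square$

The corollary applies to PDOM and PDOME, even when they start near a global minimizer and on its support. It is a worst-case statement, and it does not exclude gains on particular sensing matrices.

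## 5 Conclusion

We determined what a stored Hessian inverse can contribute to the linear rate for a quadratic plus a regularizer. Deterministic methods obtain exactly the better of the gradient and Newton rates, however they mix the two directions. For balanced regularizers with a Lipschitz Hessian, a fair coin gives a strictly better rate. For the sparse penalties, no method beats the Chebyshev rate in the worst case.

Two questions remain open. The optimal randomized rate on a balanced interval is only located between $\max\{q_*,q(0)q(\infty)\}$ and $\rho$. We also do not know whether the gain from randomization survives without a regularity assumption on the Hessian of the regularizer.
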